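\documentclass[journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\iter}[1]{^{(#1)}}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\infnorm}[1]{\lVert#1\rVert_\infty}
\newcommand{\twonorm}[1]{\lVert#1\rVert_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{When Do Digits Stabilize? A Delay Threshold for Iterative Methods in Online Arithmetic with Selection by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A convergent iteration admits signed-digit approximants whose leading digits eventually stop changing. It has remained open whether online arithmetic produces such approximants. We answer this question for datapaths that compute each element with one online operator, using exact constants, an exact residual, and digit selection by rounding. A published stability guarantee fails for these datapaths. It is even undecidable whether the digits of a given rational linear iteration stabilize from every initial guess, when operators may have different delays. Nevertheless, for every Lipschitz iteration and almost every additive constant, all convergent runs have stable digits. Our main result locates, up to an additive constant, the online delay needed for this to happen quickly. Take a stationary method in radix $r$ with $N$ unknowns, a uniformly random solution, and an iteration matrix with infinity-norm at most $3$ and at most $d$ off-diagonal entries per row. With delay at least $\frac12\log_r d+O(1)$, the first $n$ digits stabilize, with high probability, $O(\log(Nn))$ iterations after the values are accurate to $n$ digits plus logarithmically many guard digits. In every even radix, and for large $d$, a delay shorter by a constant can leave the leading digits of gradient descent changing after exponentially many iterations in $N$.
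\end{abstract}}
\maketitle

\section{Introduction \& Motivation}

A solver that generates its approximants most-significant digit (MSD) first can skip the digits that have stopped changing. The \textsc{architect} solvers are built on this observation~\cite{architect}. For a stationary method $\B{x}\iter{k+1}=\B{G}\B{x}\iter{k}+\B{b}$ with $\infnorm{\B{G}}<1$, Li, McInerney, Davis, and Constantinides~\cite[Thm.~1]{li} stated the following inference rule. If approximants $\hat k-1$ and $\hat k$ share $D$ radix-$r$ signed digits, then the first
\begin{equation}
\psi\iter{k}=D+\floor{\log_r\frac{1-\infnorm{\B{G}}}{2\infnorm{\B{G}}^{k-\hat k+1}}}-1
\label{eq:psi}
\end{equation}
digits of approximant $k\ge\hat k$ never change again. They proposed extending the rule to gradient descent and other methods. McInerney~\cite{mcinerney} later considered general contractions. He stressed that his results give only the \emph{existence} of a stabilizing representation, and asked whether the arithmetic preserves it.

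Fig.~\ref{fig:toy} shows that it need not. Every approximant there equals the solution, $1/3$. The first two share five digits, so \eqref{eq:psi} declares the first fractional digit stable at $k=1$. That digit changes at $k=6$. The argument of~\cite[Lem.~3]{li} misses this case because a change in one digit can be canceled by changes in later ones.

\begin{figure}
\centering
$\begin{array}{l@{\quad}ccccccccc}
x\iter{0}:&0.&1&\bar1&1&\bar1&1&\bar1&\mathbf{0}&1\\
x\iter{1}:&0.&1&\bar1&1&\bar1&1&\mathbf{0}&\bar1&\bar1\\
x\iter{2}:&0.&1&\bar1&1&\bar1&\mathbf{0}&1&1&\bar1\\
x\iter{3}:&0.&1&\bar1&1&\mathbf{0}&\bar1&\bar1&1&\bar1\\
x\iter{4}:&0.&1&\bar1&\mathbf{0}&1&1&\bar1&1&\bar1\\
x\iter{5}:&0.&1&\mathbf{0}&\bar1&\bar1&1&\bar1&1&\bar1\\
x\iter{6}:&0.&\mathbf{0}&1&1&\bar1&1&\bar1&1&\bar1
\end{array}$
\caption{The iteration $x\iter{k+1}=7/12-(3/4)x\iter{k}$ in radix 2, with online delay 1 and selection by rounding. Here $\bar1=-1$, and every row continues $1\bar11\bar1\cdots$. A disturbance of the representation travels toward the MSD.}
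\label{fig:toy}
\end{figure}

The digits thus have dynamics of their own, which continue after the values have converged. A designer who knows an error bound can suppress these dynamics by overriding the selection function. We study what the arithmetic does without such intervention, which is the relevant case when no bound is known.

For the datapaths of Definition~\ref{def:datapath}, which select digits by rounding an exact residual, our contributions are these.
\begin{itemize}
\item For every Lipschitz iteration and almost every additive constant, all digits of every convergent run stabilize (Theorem~\ref{thm:ae}).
\item For a uniformly random solution, they do so with logarithmic lag once the online delay is large enough. With bounded Lipschitz constants and $d$ other inputs per element, delay $\frac12\log_r d+O(1)$ suffices for linear iterations, and $\log_r d+O(1)$ for nonlinear ones (Theorem~\ref{thm:fast}). This yields a valid probabilistic form of \eqref{eq:psi}.
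\item In even radices, the linear threshold is optimal up to an additive constant. Below it, gradient descent from zero can need exponentially many iterations in the dimension to settle its leading digits (Theorem~\ref{thm:slow}).
\item In every radix, stability from all initial guesses is undecidable for rational linear iterations with two different operator delays. This holds even if the values reach the solution in two steps (Theorem~\ref{thm:undec}).
\end{itemize}

\section{Background}

\subsection{Online Arithmetic and Digit Stability}

Signed digits~\cite{avizienis} allow an operator to emit digit $j$ of its result after reading $j+\delta$ digits of its operands. The constant $\delta$ is the \emph{online delay}. The classical construction keeps a scaled residual and rounds it to obtain each digit~\cite{trivedi,book}.

The E-method~\cite{emethod} appends one digit per iteration, so it is stable by construction, but it requires a small $\infnorm{\B{G}}$. The elision rule of~\cite{architect} applies to any iteration: agreement in $D$ digits implies agreement in $D-\delta$ digits one iteration later. That rule does not establish that agreement ever arises or lasts.

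\subsection{Tools}
\label{sec:tools}

Besides Hoeffding's inequality, we use three published results.

\emph{Erd\H{o}s~\cite{erdos}.} Let $w_1,\dots,w_{s-1}$ be real numbers of magnitude at least $\rho>0$. The sum of a uniformly random subset of them lies in any given half-open interval of length $\rho$ with probability at most $2^{1-s}\binom{s-1}{\lfloor(s-1)/2\rfloor}\le s^{-1/2}$.

\emph{Friedman~\cite{friedman}.} For each even $d\ge4$ and all sufficiently large $N$, there is a $d$-regular graph on $N$ vertices whose nontrivial adjacency eigenvalues have magnitude at most $2\sqrt d$.

\emph{Kari~\cite{kari}.} Given a finite set $S$ and a partial map $\tau$ from $S\times S$ to $S$, call a sequence $(s_n)_{n\ge0}$ \emph{immortal} if the simultaneous update $s_n\leftarrow\tau(s_n,s_{n+1})$ can be repeated forever without meeting an undefined value. It is undecidable whether an immortal sequence exists. This is the tiling problem for NW-deterministic tiles, read along diagonals.

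Several ideas also come from other areas. The proof of Theorem~\ref{thm:fast} uses a bounding chain, as in perfect sampling~\cite{huber}. Comparing the mean spread of a disturbance with one is the standard criterion for order or chaos in random Boolean networks~\cite{derrida}. Random shifts were used to make rounding reproducible by Saks and Zhou~\cite{saks}.

\section{Preliminaries \& Notation}

Fix a radix $r\ge2$. A \emph{digit string} consists of an integer part followed by infinitely many digits from $\{-(r-1),\dots,r-1\}$. Its \emph{prefix} $X_j\in r^{-j}\Z$ is the value of the integer part and the first $j$ digits. If the string has value $x$, then $|X_j-x|\le r^{-j}$.

Vectors and matrices are bold. Floors, fractional parts $\{\cdot\}$, and inequalities act elementwise. The all-ones vector is $\B{1}$, and $\bar v$ is the mean of the elements of $\B{v}$.

We consider iterations $\B{x}\iter{k+1}=F(\B{x}\iter{k})$ on $\mathbb{R}^N$, where element $F_i$ is $L_i$-Lipschitz in the infinity-norm. The prefixes of approximant $k$ form the vectors $\B{X}\iter{k}_j$, with elements $X\iter{k}_{ij}$. An initial guess is an arbitrary vector of digit strings.

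\begin{definition}[Rounding datapath]
\label{def:datapath}
Integer delays $\delta_i\ge1$ are \emph{valid} if $\theta=\max_i L_ir^{-\delta_i}<1/2$. For valid delays, the rounding datapath computes
\begin{equation}
X\iter{k+1}_{ij}=r^{-j}\floor{r^jF_i\big(\B{X}\iter{k}_{j+\delta_i}\big)+\tfrac12},\qquad j\ge0.
\label{eq:datapath}
\end{equation}
\end{definition}

Equivalently, digit $j$ is the nearest integer to the usual residual $r^j\big(F_i(\B{X}\iter{k}_{j+\delta_i})-X\iter{k+1}_{i,j-1}\big)$. All our results concern this datapath.

\begin{lemma}[Correctness]
\label{lem:correct}
Equation \eqref{eq:datapath} produces digit strings of value $F(\B{x}\iter{k})$. For $k\ge1$,
\[
\infnorm{\B{X}\iter{k}_j-\B{x}\iter{k}}\le(\tfrac12+\theta)r^{-j}.
\]
\end{lemma}

\begin{proof}
Truncating the input changes $F_i$ by at most $\theta r^{-j}$, and rounding adds at most $r^{-j}/2$. The output digit $r^j(X\iter{k+1}_{ij}-X\iter{k+1}_{i,j-1})$ is an integer of magnitude at most $\frac12+\frac r2+(r-1)\theta<r$.
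\end{proof}

\begin{definition}[Digit stability]
The first $n$ digits are \emph{stable from approximant $k$} if $\B{X}\iter{k'}_j=\B{X}\iter{k}_j$ for all $k'\ge k$ and $j\le n$. A run is \emph{digit stable} if such a $k$ exists for every $n$.
\end{definition}

\section{Digit Stability Inference}

The derivation has three steps.
\begin{enumerate}
\item \textbf{Theorem~\ref{thm:ae}}: Disturbances cannot cross certain digit patterns in the solution, and almost every solution contains infinitely many of these.
\item \textbf{Lemma~\ref{lem:recursion}}: Between such patterns, prefix errors obey a recursion driven by the ordinary digits of the solution.
\item \textbf{Theorem~\ref{thm:fast}}: Above the threshold delay, this recursion forgets its starting state at an exponential rate that is independent of $N$.
\end{enumerate}

\begin{theorem}[Almost-sure stability]
\label{thm:ae}
Fix a Lipschitz map $f$ and valid delays, and let $F=f+\B{b}$. For all $\B{b}$ outside a set of Hausdorff dimension less than $N$, every run whose values converge is digit stable. For such $\B{b}$, two runs with the same limit have the same limiting digits.
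\end{theorem}

\begin{proof}
Let $\Delta=\max_i\delta_i$, and choose an integer $\ell$ with $r^{-\ell}\le\frac12-\theta$. Call $J$ a \emph{barrier} for $\B{x}^*$ if the ordinary radix-$r$ expansions of all elements of $\{\B{x}^*\}$ vanish in positions $J+1,\dots,J+\Delta+\ell$.

Suppose that $\B{x}\iter{k}\to\B{x}^*$ and that $J$ is a barrier. For $J\le j<J+\Delta$ we have $\{r^jx_i^*\}<\frac12-\theta$. By Lemma~\ref{lem:correct}, the integers $r^jX\iter{k}_{ij}$ and $\floor{r^jx^*_i}$ differ by less than one for large $k$, and so are equal.

For $j<J$, equation \eqref{eq:datapath} expresses $\B{X}\iter{k+1}_j$ as a fixed function of the prefixes of approximant $k$ at positions $j+1,\dots,j+\Delta$. By downward induction, each $\B{X}\iter{k}_j$ with $j<J$ is eventually constant, with a value determined by $F$ and $\B{x}^*$. Both conclusions therefore hold if $\B{x}^*$ has infinitely many barriers.

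Let $Z$ be the set of vectors with finitely many barriers. Split the positions into blocks of length $q=\Delta+\ell$. For a vector in $Z$, all but finitely many blocks take one of the $r^{qN}-1$ nonzero patterns. Thus $Z$ is a countable union of sets of dimension at most $q^{-1}\log_r(r^{qN}-1)<N$. Any limit satisfies $\B{b}=\B{x}^*-f(\B{x}^*)$, so every exceptional $\B{b}$ lies in a Lipschitz image of $Z$. Lipschitz maps do not increase dimension.
\end{proof}

Barriers are typically exponentially far apart in $N$, so this proof gives no useful rate. From here until Section~\ref{sec:undec}, all operators have the same delay $\delta$, and we write
\[
R=r^\delta,\qquad L=\max(1,L_1,\dots,L_N).
\]

Let $\B{x}^*$ be a fixed point. Fix a position $j$, an iteration $k$, and an integer $m$. For each \emph{depth} $t=0,\dots,m$, put
\begin{equation}
\begin{gathered}
\B{u}_t=\{r^{j+t\delta}\B{x}^*\},\qquad \B{a}_t=\floor{R\B{u}_t},\\
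\B{e}_t=r^{j+t\delta}\big(\B{X}\iter{k+m-t}_{j+t\delta}-\B{x}^*\big).
\end{gathered}
\label{eq:chain}
\end{equation}
Thus $\B{e}_m$ describes a long prefix of approximant $k$, while $\B{e}_0$ describes prefix $j$ of approximant $k+m$.

\begin{lemma}[Error recursion]
\label{lem:recursion}
For $t<m$ we have $R\B{u}_t=\B{a}_t+\B{u}_{t+1}$ and
\begin{equation}
\B{e}_t=\floor{\B{u}_t+\Phi_t(\B{e}_{t+1})/R+\tfrac12}-\B{u}_t,
\label{eq:rec}
\end{equation}
where $\infnorm{\Phi_t(\B{e})}\le L\infnorm{\B{e}}$ and element $i$ of $\Phi_t$ has the same inputs as $F_i$. If $F(\B{x})=\B{G}\B{x}+\B{b}$, then $\Phi_t(\B{e})=\B{G}\B{e}$.

If $\{\B{x}^*\}$ is uniform on $[0,1)^N$, then so is each $\B{u}_t$. The $a_{it}$ are then independent and uniform on $\{0,\dots,R-1\}$, and $\B{a}_t$ is independent of $\B{u}_{t+1}$.
\end{lemma}

\begin{proof}
Let $p=r^{j+(t+1)\delta}$ and $\Phi_t(\B{e})=p\big(F(\B{x}^*+\B{e}/p)-\B{x}^*\big)$, and substitute into \eqref{eq:datapath}. The remaining claims hold because $a_{i0},a_{i1},\dots$ are the radix-$R$ digits of $u_{i0}$.
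\end{proof}

In the next theorem, the fixed point is uniform on a unit cube. Any iteration with a fixed point can be put in this form by translating its coordinates by a uniform $\B{\xi}\in[0,1)^N$, which requires no knowledge of the solution. For a stationary method, the translation only replaces $\B{b}$ by $\B{b}+(\B{I}-\B{G})\B{\xi}$.

\begin{theorem}[Fast stabilization]
\label{thm:fast}
Let $F(\B{x})=\B{x}^*+F_0(\B{x}-\B{x}^*)$, where $F_0$ is a fixed Lipschitz map with $F_0(\B{0})=\B{0}$, and $\B{x}^*$ is uniform on a translate of $[0,1)^N$. Suppose that each $F_i$ depends only on $x_i$ and at most $d\ge1$ other elements. Assume that either
\begin{enumerate}
\item[(i)] $F_0$ is linear and $R\ge28L\sqrt d$, or
\item[(ii)] $R\ge24Ld$.
\end{enumerate}
For $0<\eta<1$, let $m_j=\lceil\log_2(4N(j+1)^2/\eta)\rceil$. With probability at least $1-\eta$, there are vectors $\B{X}^*_j$ such that, for every initial guess and all $j,k\ge0$,
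\begin{equation}
\infnorm{\B{x}\iter{k}-\B{x}^*}\le r^{-j-\delta m_j}\ \Longrightarrow\ \B{X}\iter{k+m_j}_j=\B{X}^*_j.
\label{eq:fast}
\end{equation}
In particular, if the error is at most $r^{-n-\delta m_n}$ from approximant $k$ onward, then the first $n$ digits are stable from approximant $k+m_n$.
\end{theorem}

\begin{proof}
Fix $j$ and let $m=m_j$. The premise of \eqref{eq:fast} gives $\infnorm{\B{e}_m}\le2$. Since $\B{e}_m$ may depend on $\B{x}^*$ in any way, we follow all its possible values at once.

Let $E_{im}=(\Z-u_{im})\cap[-2,2]$. For $t<m$, let $E_{it}$ be the set of values taken by element $i$ of \eqref{eq:rec} as $\B{e}_{t+1}$ ranges over $\prod_lE_{l,t+1}$. Every run satisfying the premise has $e_{it}\in E_{it}$.

For $t<m$, members of $E_{it}$ have magnitude at most $\frac12+2L/R<1$. Hence $E_{it}$ is either a single point or two points at distance one. Put $\chi_{it}=1$ in the latter case and $\chi_{it}=0$ in the former, and let $p_t=\max_i\E\chi_{it}$. We will show that
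\begin{equation}
p_0\le2^{1-m}.
\label{eq:p0}
\end{equation}
The theorem follows, because $\sum_jN2^{1-m_j}\le\frac\eta2\sum_j(j+1)^{-2}<\eta$.

\emph{Case (ii).} If $\chi_{it}=1$, then $|u_{it}-\frac12|\le2L/R$. This confines $a_{it}$ to a fixed set of at most $4L+2\le6L$ values. If also $t\le m-2$, then some input $l$ of $F_i$ has $\chi_{l,t+1}=1$. So $\chi_{i0}=1$ yields a path $i=i_0,\dots,i_{m-1}$ of successive inputs with every $a_{i_tt}$ in that set. These digits are independent even when the path revisits an element. Therefore
\[
p_0\le(d+1)^{m-1}(6L/R)^m\le2^{-m}.
\]

\emph{Case (i).} Write $F_0(\B{x})=\B{G}\B{x}$. The sets at depth $t$ are now functions of $\B{u}_t$. Fix $i$ and $t\le m-2$, and put
\[
y(\B{e})=u_{i,t+1}+(\B{G}\B{e})_i+R/2.
\]
The floor in element $i$ of \eqref{eq:rec} is $\floor{(a_{it}+y(\B{e}_{t+1}))/R}$. Let $y^-$ and $y^+$ be the minimum and maximum of $y$ over $\prod_lE_{l,t+1}$. Both are independent of $a_{it}$. Hermite's identity $\sum_{a=0}^{R-1}\floor{(a+y)/R}=\floor{y}$ gives
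\begin{equation}
\E\chi_{it}=\frac1R\,\E\big[\lfloor y^+\rfloor-\lfloor y^-\rfloor\big].
\label{eq:hermite}
\end{equation}

List the columns of the nonzero off-diagonal entries in row $i$ as $l_1,l_2,\dots$, ordered so that $\alpha_s=|G_{il_s}|$ is nonincreasing. Pass from $y^-$ to $y^+$ by moving one coordinate at a time from its minimizing endpoint to its maximizing endpoint. Use the order $l_1,l_2,\dots$, and move coordinate $i$ last. Step $s$ raises $y$ from some value $y_{s-1}$ by $\alpha_s\chi_{l_s,t+1}$.

To analyze step $s$, condition on $\B{u}_{t+2}$ and on $a_{l,t+1}$ for every $l\notin\{l_1,\dots,l_{s-1}\}$. This fixes $\chi_{l_s,t+1}$, and leaves
\[
y_{s-1}=\text{constant}+\sum_{l\in\{l_1,\dots,l_{s-1}\}}G_{il}\,\varepsilon_l,
\]
where $\varepsilon_l$ is the maximizing endpoint of $E_{l,t+1}$. By monotonicity of the floor,
\[
\varepsilon_l=\floor{u_{l,t+1}+c_l+\tfrac12}-u_{l,t+1}
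\]
for a number $c_l$ determined by $\B{u}_{t+2}$. Each $\varepsilon_l$ is thus a function of its own digit $a_{l,t+1}$, and lies in $(c_l-\frac12,c_l+\frac12]$.

Generate each of these digits by drawing it uniformly and then, on a fair coin toss, adding $\floor{R/2}$ modulo $R$. The two possible values of $\varepsilon_l$ differ by $\floor{R/2}/R$ modulo one, and so by at least $1/3$. Given the first draws, $y_{s-1}$ is a constant plus a random subset sum of $s-1$ numbers of magnitude at least $\alpha_s/3$. Erd\H{o}s's bound gives, for every integer $z$,
\[
\Pr\big(z-\alpha_s\le y_{s-1}<z\big)\le3/\sqrt s.
\]
The integers for which this event is possible lie in an interval of length $\alpha_1+\dots+\alpha_s\le L$, so there are at most $2L$ of them. Step $s$ therefore raises $\floor{y}$ by at most $6L\chi_{l_s,t+1}/\sqrt s$ in conditional expectation.

The last step raises $\floor{y}$ by at most $2L\chi_{i,t+1}$. Using $\sum_{s\le d}s^{-1/2}\le2\sqrt d$ in \eqref{eq:hermite}, we obtain
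\[
p_t\le\frac{14L\sqrt d}{R}\,p_{t+1}\le\frac{p_{t+1}}2.
\]
Since $p_{m-1}\le1$, this proves \eqref{eq:p0}.
\end{proof}

The datapath in Theorem~\ref{thm:fast} is told nothing about conditioning. Case (ii) includes gradient descent on objectives with Lipschitz gradient. It also includes Newton's map near a nonsingular root, extended to a Lipschitz map elsewhere.

We can now repair \eqref{eq:psi} for the distribution of $\B{b}$ used in the experiments of~\cite{li}.

\begin{corollary}[Inference rule]
\label{cor:rule}
Let $0<\infnorm{\B{G}}<1$, with at most $d\ge1$ nonzero off-diagonal entries per row, and let $R\ge28\sqrt d$. Let $\B{b}$ be uniform on $[0,1)^N$, and put $J=\lceil\log_r(2N/\eta)\rceil$. With probability at least $1-2\eta$, the following holds for every run. If approximants $\hat k-1$ and $\hat k$ share their integer parts and first $D$ digits, and
\[
k\ge\hat k,\qquad n\ge J+\delta,\qquad n+\delta m_n\le\psi\iter{k},
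\]
then the first $n$ digits are stable from approximant $k+m_n+J$.
\end{corollary}

\begin{proof}
Let $\B{\xi}$ be independent and uniform on $[0,r^{-J})^N$, so that $\{r^J(\B{x}^*+\B{\xi})\}$ is uniform. Shifting $\B{x}^*$ by $\B{\xi}$ shifts $\B{b}$ by a vector of 1-norm at most $2Nr^{-J}\le\eta$. The law of $\{r^J\B{x}^*\}$ is therefore within $\eta$ of uniform in total variation. In case (i) above, the failure events for $j\ge J$ depend only on this vector. Hence \eqref{eq:fast} holds for all $j\ge J$ with probability at least $1-2\eta$.

The shared digits give $\infnorm{\B{x}\iter{\hat k}-\B{x}\iter{\hat k-1}}\le2r^{-D}$. As in~\cite[Lem.~2]{li}, contraction then bounds the error of every approximant from $k$ onward by
\[
\frac{2\infnorm{\B{G}}^{k-\hat k+1}}{1-\infnorm{\B{G}}}\,r^{-D}\le r^{-\psi\iter{k}}.
\]
So prefixes $J,\dots,n$ are constant from approximant $k+m_n$. By \eqref{eq:datapath}, the shorter prefixes are constant after at most $J$ further iterations.
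\end{proof}

\section{Limits of Digit Stability}

\subsection{Exponential Lag Below the Threshold}

A gradient step adds a small correction to its input. In an even radix, an input prefix can lie exactly halfway between two output prefixes. The sign of the correction then decides the digit, however small the correction is. About one element in $R$ is in this position, which biases the mean prefix error by about $1/R$. A row that averages $d\gg R^2$ elements can detect this bias and pass it on. The next proof makes this mechanism precise.

\begin{theorem}[Slow stabilization]
\label{thm:slow}
Let $r$ be even, $R=r^\delta\ge64$, and $c=2^{-36}$. For all sufficiently large $N$, there is a symmetric positive definite matrix $\B{A}$, with at most $2^{32}R^2$ nonzero off-diagonal entries per row, such that $\B{G}=\B{I}-\B{A}$ satisfies
\[
\infnorm{\B{G}}<3,\qquad\twonorm{\B{G}}=1-\frac1{32R},
\]
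and the following holds. Draw $\B{x}^*$ uniformly from $[0,1)^N$, put $\B{b}=\B{A}\B{x}^*$, and run gradient descent
\[
\B{x}\iter{k+1}=\B{x}\iter{k}-(\B{A}\B{x}\iter{k}-\B{b}),\qquad\B{x}\iter{0}=\B{0}.
\]
For each fixed $j\ge0$, with probability at least $1-14\exp(-cN/R^2)$, there is a $k\ge\exp(cN/R^2)$ for which $\B{X}\iter{k}_j$ and $\B{X}\iter{k+1}_j$ differ in at least $N/(4R)$ elements.
\end{theorem}

\begin{proof}
\emph{Step 1: The matrix.} Let $\beta=2^{-17}$ and $d=2^{32}R^2$. Let $\B{P}$ be $1/d$ times the adjacency matrix of a $d$-regular graph given by Friedman's theorem. On $\B{1}^\perp$, its norm is at most $2/\sqrt d=4\beta/R$. For $\infnorm{\B{v}}\le1$ and real $z$, therefore,
\begin{equation}
\twonorm{\B{P}\B{v}-z\B{1}}^2\le N\big((\bar v-z)^2+16\beta^2/R^2\big).
\label{eq:expander}
\end{equation}
Put $h=1/(16R)$, $\lambda=1-h/2$, and
\[
\B{A}=h\B{I}+(2-3h/2)\B{P}.
\]
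Then $\B{G}\B{1}=-\lambda\B{1}$, and the other eigenvalues of $\B{G}$ lie within $h/4$ of $1-h$. This gives positive definiteness and the stated 2-norm. Also $\infnorm{\B{G}}\le3-5h/2$.

\emph{Step 2: Two opposite starting states.} Let $m=\lceil\exp(cN/R^2)\rceil$. Assume that $\bar x^*\ge1/4$, which fails with probability at most $e^{-N/8}$. We have
\[
\infnorm{\B{x}\iter{k}-\B{x}^*+(-\lambda)^k\bar x^*\B{1}}\le\sqrt N\,(1-3h/4)^k.
\]
Put $V_k=r^{j+m\delta}\lambda^k\bar x^*$, and let $k_0$ be the largest $k$ with $V_k\ge8$. Since $V_m\ge(R\lambda)^m/4\ge8$, we have $k_0\ge m$.

Take either $k\in\{k_0,k_0+1\}$, so that $7\le V_k\le9$, and define $\B{e}_t$ by \eqref{eq:chain}. For large $N$,
\[
\infnorm{\B{e}_m+(-1)^kV_k\B{1}}\le1+36\sqrt N\,(1-h/4)^m\le\tfrac32.
\]
It follows that
\begin{equation}
2\le(-1)^k(\B{G}\B{e}_m)_i\le14\quad\text{for all }i.
\label{eq:seed}
\end{equation}
As $R\ge64$, induction in \eqref{eq:rec} gives $\infnorm{\B{e}_t}<3/4$ for every $t<m$. Define $\sigma_t=(-1)^{k+m-1-t}$. The two choices of $k$ give opposite sign sequences.

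\emph{Step 3: How a bias is passed on.} Put
\begin{align*}
\rho_{it}&=e_{it}+u_{it}-\floor{u_{it}+\tfrac12},\\
I_{it}&=\big[\,0<\sigma_t(\tfrac12-u_{it})<1/(4R)\,\big],\\
\omega_{it}&=\big[\,R/2-3\le a_{it}<R/2+3\,\big],
\end{align*}
where brackets denote indicators. The integer $\rho_{it}$ is the deviation of the prefix from the correctly rounded solution. We have $I_{it}\le\omega_{it}$. For $t\le m-2$ we also have $|\rho_{it}|\le\omega_{it}$, because $\infnorm{\B{G}\B{e}_{t+1}}<3$.

Call $i$ \emph{tilted} at depth $t$ if $\sigma_t\rho_{it}\ge I_{it}$. By \eqref{eq:rec} and \eqref{eq:seed}, every element is tilted at depth $m-1$. We claim that, for $t\le m-2$,
\begin{equation}
\sigma_{t+1}(\B{A}\B{e}_{t+1})_i>0\ \Longrightarrow\ i\text{ is tilted at depth }t.
\label{eq:tilt}
\end{equation}

Write $z=(\B{A}\B{e}_{t+1})_i$ and $\nu=e_{i,t+1}+u_{i,t+1}$. The integer $\nu$ is $0$ or $1$. It is $0$ if $u_{i,t+1}<1/4$, and $1$ if $u_{i,t+1}>3/4$. Since $\B{G}=\B{I}-\B{A}$ and $R$ is even, \eqref{eq:rec} gives
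\[
\rho_{it}=[\,a_{it}+\nu-z\ge R/2\,]-[\,a_{it}\ge R/2\,].
\]
If $\sigma_t=1$, then $z<0$ and so $\rho_{it}\ge0$. Moreover, $I_{it}=1$ forces $a_{it}=R/2-1$ and $\nu=1$, whence $\rho_{it}=1$. If $\sigma_t=-1$, then $z>0$ and so $\rho_{it}\le0$. Now $I_{it}=1$ forces $a_{it}=R/2$ and $\nu=0$, whence $\rho_{it}=-1$. This proves \eqref{eq:tilt}.

\emph{Step 4: Exceptional elements.} Let
\[
\phi_{it}=\sigma_t\big(\floor{u_{it}+\tfrac12}-u_{it}\big)+I_{it}.
\]
Starting from $B_{m-1}=\emptyset$, define $v_{it}=\omega_{it}[\,i\in B_t\,]$ and
\[
B_{t-1}=\Big\{i:(\B{P}\B{\phi}_t)_i<\frac1{8R}\ \text{ or }\ (\B{P}\B{v}_t)_i>\frac1{32R}\Big\}.
\]
We show by downward induction that every element outside $B_t$ is tilted at depth $t$. If this holds at depth $t$, then $\sigma_t\B{e}_t\ge\B{\phi}_t-2\B{v}_t$. For $i\notin B_{t-1}$ it follows that $\sigma_t(\B{P}\B{e}_t)_i\ge1/(16R)=h$, and so
\[
\sigma_t(\B{A}\B{e}_t)_i\ge(2-3h/2)h-3h/4>0.
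\]
Implication \eqref{eq:tilt} completes the induction.

\emph{Step 5: The exceptional sets stay small.} Fix one of the two alternating sign sequences. The quantities $\B{\phi}_t$, $\B{v}_t$, and $B_t$ then depend only on $\B{u}_0$, and not on the run or on $k_0$. Suppose that
\begin{equation}
\Big|\bar\phi_t-\frac1{4R}\Big|\le\frac\beta R,\qquad\bar v_t\le\frac{7\beta}R.
\label{eq:good}
\end{equation}
By \eqref{eq:expander} and Chebyshev's inequality,
\[
\frac{|B_{t-1}|}N\le64(1+16)\beta^2+1024(49+16)\beta^2\le\beta.
\]

For fixed $t$, the $\phi_{it}$ are independent, lie in $[-1,1]$, and have mean $1/(4R)$. Since $c=\beta^2/4$, Hoeffding's inequality shows that the first condition in \eqref{eq:good} fails with probability at most $2\exp(-2cN/R^2)$.

The set $B_t$ is determined by $\B{u}_{t+1}$. Given $\B{u}_{t+1}$, the $\omega_{it}$ are independent with mean $6/R$. If $|B_t|\le\beta N$, the second condition therefore fails with conditional probability at most $\exp(-2cN/R^2)$.

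By induction and a union bound, \eqref{eq:good} holds for all $t<m$ and both sign sequences, except with probability at most
\[
6m\exp(-2cN/R^2)\le12\exp(-cN/R^2).
\]

\emph{Step 6: Conclusion.} Except with probability $\exp(-cN/R^2)$, at least $(\frac12-\beta)N/R$ elements satisfy $0<|u_{i0}-\frac12|<1/(4R)$. All of them have $\omega_{i0}=1$. By \eqref{eq:good}, at most $14\beta N/R$ of them lie in one of the two sets $B_0$.

At least $N/(4R)$ elements remain. Each is tilted for both signs and has $I_{i0}=1$ for one of them, so its two values of $\rho_{i0}$ differ. Its prefix $j$ therefore differs between approximants $k_0+m$ and $k_0+m+1$. The failure probabilities sum to at most $14\exp(-cN/R^2)$.
\end{proof}

\subsection{Undecidability}
\label{sec:undec}

The exceptions in Theorem~\ref{thm:ae} cannot be recognized by any algorithm.

\begin{theorem}[Undecidability]
\label{thm:undec}
Fix any radix $r\ge2$. The following problem is undecidable. Given a rational matrix $\B{G}$ with $\B{G}^2=\B{0}$, a rational vector $\B{b}$, and valid delays taking two values, decide whether the rounding datapath for $\B{x}\mapsto\B{G}\B{x}+\B{b}$ is digit stable from every initial guess. For odd $r$, this remains true when $\infnorm{\B{G}}\le1/2$ and the delays are $1$ and $2$.
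\end{theorem}

\begin{proof}
We reduce from the problem $(S,\tau)$ of Section~\ref{sec:tools}.

\emph{Step 1: A threshold network.} Consider nodes $i$ with states $\sigma_i(n,k)\in\{-1,1\}$ at cells $n\ge0$, where $1$ means true. Given integer weights $W_{il}$ and offsets $\kappa_i\in\{1,2\}$, the update is
\begin{equation}
\sigma_i(n,k+1)=1\iff\sum_lW_{il}\,\sigma_l(n+\kappa_i,k)\ge0.
\label{eq:network}
\end{equation}
A node with zero weights is true after one step. Using it as a bias, any other node can compute a conjunction or disjunction of literals.

Say that a family of nodes indexed by $S$ \emph{encodes} $s$ if its only true member is the one indexed by $s$. Besides the bias, we use these nodes:
\begin{itemize}
\item $U_s$ and $V_s$ copy $C_s$, with offsets $1$ and $2$, respectively;
\item $Y_{ss'}$ tests whether $U$ encodes $s$ and $V$ encodes $s'$, with offset $1$;
\item $C_{s''}$ is the disjunction of those $Y_{ss'}$ with $\tau(s,s')=s''$, with offset $1$.
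\end{itemize}
Once the bias is true, $C$ encodes $\tau(s,s')$ at $(n,k+3)$ if it encodes $s$ at $(n+3,k)$ and $s'$ at $(n+4,k)$, and $\tau(s,s')$ is defined. In every other case, all of $C$ is false at $(n,k+3)$.

If there is no immortal sequence, compactness gives a $T$ such that no word of length $T+1$ survives $T$ updates. From any initial state, all nodes except the bias are then false everywhere after $3T+O(1)$ steps.

If there is an immortal sequence, encode it in $C$, make the bias true, and make all other nodes false. At every cell, $C$ then has a true member exactly when $3\mid k$, so the states change forever.

\emph{Step 2: A datapath that runs the network.} Let $\mu=1/(4r^2\infnorm{\B{W}})$. For odd $r$, put $q=1$ and $\epsilon=0$. For even $r$, put $\epsilon=1/(2(r^q-1))$, with $q$ large enough that $2\epsilon<\mu/2$. Let $\xi=\frac12+\epsilon$.

Then $\{r^j\xi\}=\xi$ whenever $q\mid j$. If $j\equiv j'\pmod q$ with $0<j'<q$, then $r$ is even and $\{r^j\xi\}=r^{j'}\epsilon\le1/3$.

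Give each node $i$ a main element and a twin, both with delay $\delta_i=q\kappa_i$. Put $K_{il}=r^{\delta_i}\mu W_{il}$ and
\[
\B{G}=\begin{pmatrix}\B{K}&-\B{K}\\\B{K}&-\B{K}\end{pmatrix},\quad
\B{x}^*=\begin{pmatrix}\xi\B{1}\\\B{0}\end{pmatrix},\quad
\B{b}=(\B{I}-\B{G})\B{x}^*.
\]
Then $\B{G}^2=\B{0}$ and $\theta=1/(2r^2)\le1/8$. For odd $r$, we also have $\infnorm{\B{G}}\le r^2\theta=1/2$.

For $k\ge2$ we have $\B{x}\iter{k}=\B{x}^*$. By Lemma~\ref{lem:correct}, every scaled error $r^j(X\iter{k}_{ij}-x_i^*)$ then has magnitude at most $5/8$. The twins' errors are integers, and so vanish. At positions not divisible by $q$, only one prefix of a main element is this close to $\xi$, so these prefixes are constant. At position $qn$, the error of main element $i$ is $\sigma/2-\epsilon$ for a sign $\sigma$, which we denote by $\sigma_i(n,k)$.

By \eqref{eq:datapath}, $\sigma_i(n,k+1)=1$ exactly when
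\[
\frac\mu2\sum_lW_{il}\,\sigma_l(n+\kappa_i,k)+\epsilon\Big(1-\mu\sum_lW_{il}\Big)\ge0.
\]
The first term is an integer multiple of $\mu/2$, and the second lies in $[0,\mu/2)$. This condition is therefore \eqref{eq:network}. If there is no immortal sequence, every run is digit stable.

Conversely, any initial network state is realized by digit strings of value $\B{x}^*$. Give the twins zero digits. For the main elements, take the prescribed prefixes at multiples of $q$ and the nearest prefixes elsewhere. The resulting digits are integers of magnitude at most $(r+1)(\frac12+\epsilon)<r$, so they are admissible. The simulation then holds from $k=0$, and an immortal sequence yields a run that is not digit stable.
\end{proof}

\section{Evaluation}

Our evaluation is theoretical. Table~\ref{tab:compare} sets the results beside earlier work.

\begin{table*}
\caption{Results on Digit Stability (the Last Five Rows Concern Rounding Datapaths)}
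\label{tab:compare}
\centering
\begin{tabular}{lll}
\toprule
Source&Setting&Conclusion\\
\midrule
E-method~\cite{emethod}&Special Jacobi recurrence, small $\infnorm{\B{G}}$&One stable digit per iteration, by construction\\
Li et al.~\cite{li}&$\infnorm{\B{G}}<1$&Rule \eqref{eq:psi}, which fails in Fig.~\ref{fig:toy}\\
McInerney~\cite{mcinerney}&Contractions&A stabilizing representation exists\\
\midrule
Theorem~\ref{thm:ae}&Lipschitz, convergent run, almost every $\B{b}$&The computed digits stabilize\\
Theorem~\ref{thm:fast}(i)&Linear, uniform solution, $r^\delta\ge28L\sqrt d$&Logarithmic lag, with high probability\\
Theorem~\ref{thm:fast}(ii)&Lipschitz, uniform solution, $r^\delta\ge24Ld$&Logarithmic lag, with high probability\\
Theorem~\ref{thm:slow}&Linear, uniform solution, even $r$, $64\le r^\delta\le2^{-16}\sqrt d$&Lag can be exponential in $N$\\
Theorem~\ref{thm:undec}&Rational linear data, two delays, all initial guesses&Stability is undecidable\\
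\bottomrule
\end{tabular}
\end{table*}

Consider an even radix and the class of iteration matrices with $\infnorm{\B{G}}\le3$ and at most $d$ off-diagonal entries per row. For a uniformly random solution, every member has logarithmic lag when $r^\delta\ge84\sqrt d$. Some members have exponential lag when $64\le r^\delta\le2^{-16}\sqrt d$. The threshold for this class is therefore
\[
\delta=\tfrac12\log_rd+O(1).
\]
In contrast, correct values require only $r^\delta>6$, whatever the value of $d$.

The contrast is visible within a single problem. The values in Theorem~\ref{thm:slow} reach $n$-digit accuracy after $O(R(n\log r+\log N))$ iterations, while the leading digits are still changing after $\exp(cN/R^2)$. In radix 2, adding $23$ to the delay leaves all values unchanged and brings the same problem under Theorem~\ref{thm:fast}. We have not optimized the constants.

\section{Conclusion \& Future Work}

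For online arithmetic with selection by rounding, convergence of the values does not imply stability of the digits, and the failures cannot be detected algorithmically. Stability does hold for almost all additive constants. For stationary methods in even radices, whether it is guaranteed to arrive quickly on random problems depends on how $r^\delta$ compares with $\sqrt d$.

Our model assumes one operator per element, exact constants, and an exact residual. It does not cover selection from a truncated redundant residual, and we make no claim about the hardware measurements in~\cite{li}. Extending the analysis to such operators is a natural next step. The slow example uses an even radix and $\infnorm{\B{G}}>1$. We do not know whether a delay independent of $d$ suffices for linear iterations in odd radices, or when $\infnorm{\B{G}}<1$.

\end{document}
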